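# Learning Independent Components with α-Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a one hidden layer ReLU autoencoder in which both layers are trained and dropped units take a fixed value $\alpha$. On whitened mixtures of independent non-Gaussian sources, the sign of $\alpha$ decides what is learned. Suppose this sign is opposite to that of the sources' excess kurtosis, and the input is corrupted by Gaussian noise of a suitable dimension-free level. Then every local minimum of the loss separates the sources, for every Dropout rate and every bottleneck width, and noisy stochastic gradient descent finds them in polynomial time. For classical Dropout, $\alpha=0$, the loss does not depend on the sources at all. On a two-class Gaussian mixture with a narrow hidden layer, this is the difference between the Bayes error and a random guess.

## 1. Introduction

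Dropout (Srivastava et al., 2014) sets randomly chosen units to zero during training. Klambauer et al. (2017) used a nonzero value in order to preserve normalization. Seddik, Couillet & Tamaazousti (2020) asked whether a value $\alpha\neq0$ improves generalization, and reported a gain for a ridge classifier on a fixed hidden layer. With fixed features, however, $\alpha$ only changes the noise that regularizes the read-out. Their analysis leaves open whether $\alpha$ can change *which features a network learns*.

Dropout is known to act as a weighted ridge penalty (Wager et al., 2013), and as a nuclear or path norm penalty in factorized models (Cavazza et al., 2018; Arora et al., 2021). Mianjy et al. (2018) proved that linear Dropout autoencoders have a benign landscape at small dropout rates. Their minimizers are determined by the data covariance, so they say nothing about whitened data. Nonlinear and masked autoencoders can go beyond principal components in solvable models (Mendes et al., 2026; Medina Moreira et al., 2026), and can recover a dictionary from a good initialization (Nguyen et al., 2019).

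Recovering independent sources from whitened data is the problem of independent component analysis, or ICA (Comon, 1994). The contrast $\mathbb E|w^\top x|$, which will appear below, goes back to blind equalization (Sato, 1975). Hyvärinen & Oja (1998) showed that the sign of such a contrast selects the type of source it attracts locally. Le et al. (2011) added it as an explicit penalty to an autoencoder. Global guarantees are classical when sources are extracted one at a time (Delfosse & Loubaton, 1995; Frieze et al., 1996). For simultaneous extraction, Ge et al. (2015) designed a special tensor objective without spurious minima. For the usual quartic contrast on the orthogonal group, Zhai et al. (2020) proved local convergence and left global convergence open.

This article shows that the fill-in value alone turns a Dropout autoencoder into a globally convergent ICA method, with no added penalty, orthogonality constraint or deflation. We characterize all approximate second-order stationary points of the loss, deduce a polynomial-time training guarantee, and compare the resulting test errors for $\alpha\ne0$ and $\alpha=0$. To our knowledge, this is the first proof that a nonzero fill-in value lets a network learn features that classical Dropout cannot.

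*Notation:* $\odot$ is the entrywise product and $\sigma(t)=\max(t,0)$. The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The $e_i$ are the canonical basis vectors, and $\bar F$ is the standard Gaussian tail function.

## 2. Model and Problem Statement

Let $s\in\mathbb R^d$ have independent entries, the *sources*, and let $U=[u_1,\dots,u_d]$ be an unknown orthogonal matrix. The datum $x$ and the network input $\tilde x$ are
$$x=Us,\qquad \tilde x=\rho x+\sqrt{1-\rho^2}\,z. \tag{1}$$
Here $z\sim\mathcal N(0,I_d)$ is noise added by the user, as in a denoising autoencoder (Vincent et al., 2010), and $\rho\in(0,1)$.

Let $W\in\mathbb R^{m\times d}$ have normalized rows $w_j=v_j/\|v_j\|$, and let $A\in\mathbb R^{d\times m}$ have columns $a_j$. The hidden layer has $2m$ ReLU units in mirrored pairs (Shang et al., 2016; Balduzzi et al., 2017), each with its own mask:
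$$h^\pm=b^\pm\odot\sigma(\pm W\tilde x)+\alpha(1_m-b^\pm),\qquad \hat x=\varepsilon^{-1}A(h^+-h^-). \tag{2}$$
The entries of $b^\pm$ are independent Bernoulli variables with mean $\varepsilon\in(0,1)$. Proposition 3.4 will show that an untied layer mirrors itself at its optimum. All the parameters $\theta=(v_1,\dots,v_m,A)$ are trained on the reconstruction error
$$\mathcal L(\theta)=\mathbb E\|x-\hat x\|^2 . \tag{3}$$

At inference, the masks and the noise are switched off, and the hidden layer carries the code $Wx$. We ask whether training brings the rows of $W$ to the source directions $\pm u_i$, and how well a classifier built on the code generalizes.

## 3. Main Results

We describe the landscape in Section 3.1, training in Section 3.2 and the test error in Section 3.3. Write $\kappa_i=\mathbb Es_i^4-3$.

**Assumption 3.1** (Sources and width). *For a constant $\Lambda$ and some $1\le r\le d$:*

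1. *The $s_i$ are independent and symmetric, with $\mathbb Es_i^2=1$ and $\mathbb Es_i^6\le\Lambda$.*
2. *The numbers $\kappa_1,\dots,\kappa_r$ have the same sign and satisfy $|\kappa_i|\ge1/\Lambda$. The remaining sources are Gaussian.*
3. *$1\le m<d$.*

The case $r=d$ is classical ICA. The case $r=1$ contains the whitened two-class Gaussian mixture. No constant below depends on $d$, $m$ or $r$.

### 3.1. Landscape of α-Dropout

Set $\lambda=(1-\varepsilon)/\varepsilon$ and, for a unit vector $w$,
$$D(w)=\lambda\big(1+2\alpha^2-2\alpha\,\mathbb E|w^\top\tilde x|\big),\qquad D_0=\lambda\big(1+2\alpha^2-2\alpha\sqrt{2/\pi}\big).$$
Both are at least $\lambda/2$.

**Proposition 3.2** (Resolvent form of the loss). *Under Assumption 3.1,*
$$\mathcal L(\theta)=d-2\rho\operatorname{Tr}(AW)+\|AW\|_F^2+\sum_jD(w_j)\|a_j\|^2. \tag{4}$$
*Its minimum over $A$ is*
$$\mathcal L^*(W)=(1-\rho^2)d+\rho^2\operatorname{Tr}Q,\qquad Q=\Big(I_d+\sum_j\frac{w_jw_j^\top}{D(w_j)}\Big)^{-1}. \tag{5}$$
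*Moreover, with equality when the rows of $W$ are orthonormal,*
$$\mathcal L^*(W)\ge d-\rho^2\sum_j\frac1{1+D(w_j)}. \tag{6}$$

For fixed $W$, the value $\alpha$ merely sets the ridge penalties $D(w_j)$. Once $W$ is trained, the term $\alpha\,\mathbb E|w_j^\top\tilde x|$ becomes decisive, because the sources enter the loss through this term only.

We call $\theta$ *$\tau$-stationary* if $\frac12\le\|v_j\|\le2$ for all $j$, $\|\nabla\mathcal L(\theta)\|\le\tau$ and $\nabla^2\mathcal L(\theta)\succeq-\tau I$.

We call $W$ *$\zeta$-separating* if $\|WW^\top-I_m\|\le\zeta$ and each row is within distance $\zeta$ of either

- a source direction $\pm u_i$ with $i\le r$, or
- the Gaussian subspace $\operatorname{span}(u_{r+1},\dots,u_d)$.

For $\zeta<1/4$, two rows cannot be close to the same source, and the second alternative is impossible when $r=d$.

**Theorem 3.3** (Every local minimum separates the sources). *Under Assumption 3.1, let $\alpha\kappa_1<0$. There is $\rho_0=\rho_0(\alpha,\varepsilon,\Lambda)>0$ such that, for every $\rho\in(0,\rho_0]$, the following holds with a constant $C=C(\alpha,\varepsilon,\Lambda,\rho)$.*

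*If $\theta$ is $\tau$-stationary and $\zeta=(Cd)^C\sqrt\tau\le1$, then $W$ is $\zeta$-separating. At every local minimum of $\mathcal L$, the rows of $W$ are orthonormal, and $\min(m,r)$ of them are exactly equal, up to sign, to distinct directions among $u_1,\dots,u_r$.*

The difficulty is that the reconstruction term couples the units strongly, whereas the contrast of a generic unit differs from its Gaussian value by only $O(1/d)$. The proof therefore moves all units together. Among the units that have not found a source, it takes the best aligned one, and rotates the whole input space in the plane containing this unit and its source. The rotation preserves the coupling and exposes negative curvature in the contrast.

The next result removes the mirroring at the level of global minima.

**Proposition 3.4** (Untied ReLU layer). *In the setting of Theorem 3.3, let the $d$ sources be identically distributed. Consider an ordinary layer of $2d$ ReLU units with unit-norm weights and $\alpha$-Dropout, followed by a free affine read-out. At every global minimum of the reconstruction error, the weight vectors are exactly $u_1,-u_1,\dots,u_d,-u_d$, in some order.*

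### 3.2. Training with α-Dropout

Draw $v_1,\dots,v_m$ as a uniformly random orthonormal family, and set $A=\rho W^\top/(1+D_0)$. Then update both layers together by
$$\theta_{t+1}=\theta_t-\eta(\hat g_t+\varsigma\xi_t). \tag{7}$$
The $\xi_t$ are independent standard Gaussian vectors. The vector $\hat g_t$ is the gradient of $\|x-\hat x\|^2$, averaged over $n_b$ fresh samples, each with its own noise and masks. The output is $W_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Theorem 3.5** (Training). *Under Assumption 3.1, suppose that either $\alpha\kappa_1<0$ and $\rho\le\rho_0$, or $\alpha=0$. There is $C=C(\alpha,\varepsilon,\Lambda,\rho)$ such that the following holds whenever $\zeta\in(0,1/4)$ and*
$$\eta\le(Cd)^{-C},\qquad T\ge\big(Cd/(\eta\zeta)\big)^C,\qquad \varsigma=T^{-2},\qquad n_b\ge T^6 .$$

1. *If $\alpha\kappa_1<0$, then with probability at least $1-\zeta$ the output is $\zeta$-separating and has a row within $\zeta$ of some $\pm u_i$, $i\le r$. In particular, if $r=d$, its $m$ rows recover $m$ distinct source directions to accuracy $\zeta$.*
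2. *If $\alpha=0$, the law of the output is within total variation $\zeta$ of a rotation-invariant law that does not depend on the data distribution. With exact gradients, $W_t$ has exactly such a law for all $t$, $\eta$ and $\varsigma$.*

Thus polynomially many samples and steps suffice. For $r=d$ and $m=d-1$, the whole mixing matrix is recovered, since the last direction is orthogonal to the others.

### 3.3. Generalization Performance of α-Dropout

Consider the two-class mixture of Seddik et al. (2020), observed after whitening:
$$x=(I_d+\mu\mu^\top)^{-1/2}(y\mu+z'),$$
where $y$ is a uniform sign and $z'\sim\mathcal N(0,I_d)$. Its Bayes error is $\bar F(\|\mu\|)$. Assumption 3.1 holds with $r=1$, $u_1=\mu/\|\mu\|$ and $\kappa_1=-2\|\mu\|^4/(1+\|\mu\|^2)^2<0$.

**Corollary 3.6** (Test error). *Let $\|\mu\|>0$ be fixed, $d\to\infty$ and $m/d\to c\in[0,1)$. Train the network without labels as in Theorem 3.5, with $\zeta=1/d$. The following limits hold in probability.*

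1. *If $\alpha>0$, consider a ridge classifier with a fixed penalty, fitted on $n$ fresh labeled codes with $n/m\to\infty$. Its test error tends to the Bayes error $\bar F(\|\mu\|)$.*
2. *If $\alpha=0$, the smallest test error of any function of the code tends to*
$$\bar F\left(\sqrt{\frac{c\|\mu\|^2}{1+(1-c)\|\mu\|^2}}\right),$$
*which equals $1/2$ when $c=0$.*

## 4. Illustrations

### 4.1. Size and Sign of the Effect

Take $\|\mu\|=2$ in Corollary 3.6. For any $\alpha>0$, the limiting error is $2.3\%$ at every width. For $\alpha=0$, the best possible error is $20.7\%$ at $c=0.5$, $38.4\%$ at $c=0.1$ and $50\%$ at $c=0$. These figures evaluate the formulas and are not simulations.

Theorem 3.3 also gives a rule for the sign. Binary and uniform sources have negative excess kurtosis and call for $\alpha>0$. Sparse sources, such as Laplace or Bernoulli–Gaussian ones, call for $\alpha<0$.

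### 4.2. Role of the Input Noise

Theorem 3.3 is false without input noise. Take $\rho=1$, $m=1$, $\alpha>0$, $U=I_d$ and uniform signs as sources. Near $w=(1,1,1,0,\dots,0)/\sqrt3$, the sign of $w^\top s$ is the majority of $s_1,s_2,s_3$. There, $\mathbb E|w^\top s|$ is half the sum of the first three coordinates of $w$. By (6), this mixture of three sources is a strict local minimum of $\mathcal L^*$. Such minima are known in blind equalization (Mazo, 1980).

## 5. Conclusion and Discussion

In a trained layer, the fill-in value of Dropout is the coefficient of an ICA contrast, and zero is exactly the value at which the loss forgets the sources. For any nonzero value of the right sign, we proved that all local minima separate the sources. On a Gaussian mixture, this takes the test error from chance level to the Bayes error.

The results assume whitened data and excess kurtoses of a common sign, and the statements on local minima and training use mirrored units. The polynomial exponents are not optimized, and we claim no speed advantage over dedicated ICA algorithms. When $1<r<d$, local minima contain $\min(m,r)$ sources, but the finite-time guarantee covers only one of them, because the remaining saddles are of higher order. Escaping these saddles and treating overcomplete layers are natural next steps.

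## A. Proofs

After rotating the parameters, we may assume $U=I_d$. Put $k_b=|\kappa_b|$, so that $c\le k_b\le C$ for $b\le r$ and $k_b=0$ for $b>r$. In Sections A.2 and A.3, the constants $c$, $C$ and $O(\cdot)$ depend on $(\alpha,\varepsilon,\Lambda)$ but **not** on $\rho$.

### A.1. Proof of Proposition 3.2

Fix $\tilde x$ and put $t=w_j^\top\tilde x$. The variables $\varepsilon^{-1}(h_j^+-h_j^-)$ are independent across $j$, with mean $t$ and variance
$$\lambda\big[(\sigma(t)-\alpha)^2+(\sigma(-t)-\alpha)^2\big]=\lambda(t^2-2\alpha|t|+2\alpha^2).$$
Together with $\mathbb E\tilde x\tilde x^\top=I$ and $\mathbb E\tilde xx^\top=\rho I$, this gives (4).

Let $\Gamma=WW^\top$ and $\mathsf D=\operatorname{Diag}(D(w_j))$. The minimizer in $A$ is $A^*=\rho W^\top(\Gamma+\mathsf D)^{-1}$. The minimum is $d-\rho^2\operatorname{Tr}[G(I+G)^{-1}]$, where $G=\mathsf D^{-1/2}\Gamma\mathsf D^{-1/2}$. Since $G$ and $W^\top\mathsf D^{-1}W$ have the same nonzero eigenvalues, (5) follows. Jensen's inequality gives $[G(I+G)^{-1}]_{jj}\le G_{jj}/(1+G_{jj})$, with equality for diagonal $G$. This proves (6). $\square$

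We also record a smoothness bound. For unit $w$, we have $\mathbb E|w^\top\tilde x|=\mathbb E\Psi(\rho w^\top x)$, where $\Psi(t)=\mathbb E|t+\sqrt{1-\rho^2}z_1|$ has bounded derivatives of orders one to three. Hence, for fixed $\rho$, the first three derivatives of $\mathcal L$ and $A^*$ are polynomially bounded in $d$ whenever $\frac14\le\|v_j\|\le3$ and $\|A\|_F^2=O(d)$.

### A.2. Expansion of the Contrast

The errors in the next lemma are *multiplicative*, which is what makes $\rho_0$ independent of the dimension.

**Lemma A.1.** *Let $\alpha\kappa_1<0$, let $\rho$ be small, and put $\delta=\lambda|\alpha|\sqrt{2/\pi}\,\rho^4/(3D_0)$. On the unit sphere, $D(w)=D_0e^{-\delta H(w)}$ for a function $H$ that is $C^2$ near the sphere. For every unit $w=(w^{(b)})_{b\le d}$ and every $f\in\mathbb R^d$,*
$$\begin{aligned}
H(w)&=\big(\tfrac14+O(\rho^2)\big)\sum_bk_b(w^{(b)})^4,\\
\partial_bH(w)&=\big(1+O(\rho^2)\big)k_b(w^{(b)})^3,\\
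f^\top\nabla^2H(w)f&=\big(3+O(\rho^2)\big)\sum_bk_b(w^{(b)})^2f_b^2 .
\end{aligned}\tag{8}$$

*Proof.* Let $\chi_b(t)=e^{t^2/2}\,\mathbb E\cos(ts_b)$, so that $\chi_b\equiv1$ for $b>r$. The identity $|a|=\frac2\pi\int_0^\infty(1-\cos at)\,t^{-2}dt$ gives $\mathbb E|w^\top\tilde x|=\sqrt{2/\pi}-g(w)$ on the sphere, where
$$g(w)=\frac2\pi\int_0^\infty e^{-t^2/2}\Big(\prod_b\chi_b(\rho tw^{(b)})-1\Big)\frac{dt}{t^2}.$$
We use this formula to define $g$ for $\|w\|<2$.

We have $|\chi_b(t)|\le e^{t^2/2}$. Taylor's formula for $|t|\le1$, and direct bounds for $|t|>1$, give
$$\Big|\frac{d^l}{dt^l}\Big(\chi_b(t)-1-\frac{\kappa_bt^4}{24}\Big)\Big|\le C|t|^{6-l}e^{t^2},\qquad l=0,1,2 .$$
By telescoping, for unit $w$ any subproduct of the factors $\chi_b(\rho tw^{(b)})$ equals $1+O(\rho^4t^4e^{\rho^2t^2})$.

For small $\rho$ we may differentiate under the integral. Put $c_\rho=\sqrt{2/\pi}\,\rho^4/6$. Using $\int_0^\infty t^2e^{-t^2/2}dt=\sqrt{\pi/2}$ and $|\kappa_b|\ge1/\Lambda$, we obtain, for distinct $b,b'\le r$,
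$$\partial_bg=(1+O(\rho^2))\,c_\rho\kappa_b(w^{(b)})^3,\qquad \partial_b^2g=(3+O(\rho^2))\,c_\rho\kappa_b(w^{(b)})^2,$$
$$|\partial_b\partial_{b'}g|\le C\rho^8|w^{(b)}w^{(b')}|^3.$$
Telescoping the full product likewise gives $g=(\frac14+O(\rho^2))c_\rho\sum_b\kappa_b(w^{(b)})^4$, because the $\kappa_b$ share a sign.

By Cauchy–Schwarz,
$$\Big(\sum_{b\le r}|w^{(b)}|^3|f_b|\Big)^2\le C\sum_bk_b(w^{(b)})^2f_b^2. \tag{9}$$
This absorbs the mixed derivatives, so $h=\operatorname{sign}(\kappa_1)g/c_\rho$ satisfies (8).

Finally, $D=D_0+2\lambda\alpha g=D_0(1-\delta h)$. Set $H=-\delta^{-1}\log(1-\delta h)$. Since $\delta=O(\rho^4)$, the chain rule and (9) show that $H$ also satisfies (8). $\square$

### A.3. Proof of Theorem 3.3

The symbol $\mathfrak e$ denotes a bound of the form $(C'd)^{C'}\tau$. The constant $C'$ may also depend on $\rho$ and may grow from line to line. By taking the constant in the theorem large, we may assume $\mathfrak e\le\delta$ throughout.

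Write $q_j=1/D(w_j)$ and $q_0=1/D_0$, so that $q_j=q_0e^{\delta H(w_j)}=q_0+O(\delta)$. Set
$$M=\sum_jq_jw_jw_j^\top,\qquad Q=(I+M)^{-1},\qquad\Phi=\operatorname{Tr}Q,\qquad\beta_j=w_j^\top Q^2w_j .$$

**Step 0: eliminating the read-out.** We have $\nabla_A\mathcal L=2(A-A^*)(\Gamma+\mathsf D)$ and $\mathsf D\succeq\frac\lambda2I$, so $\|A-A^*\|_F\le\tau/\lambda$. Replacing $A$ by $A^*$ therefore gives an $\mathfrak e$-stationary point. Apply the chain rule with $A$ kept equal to $A^*$, where $\nabla_A\mathcal L=0$. Along every smooth curve of matrices with unit rows through $W$, we get
$$|\dot\Phi|\le\mathfrak e\|\dot W\|_F,\qquad \ddot\Phi\ge-\mathfrak e\big(\|\dot W\|_F^2+\|\ddot W\|_F\big). \tag{10}$$

We also use the formula
$$\ddot\Phi=2\operatorname{Tr}(Q\dot MQ\dot MQ)-\operatorname{Tr}(Q^2\ddot M).$$
Let $Y$ have rows $\sqrt{q_j}\,w_j$, so that $M=Y^\top Y$ and $\|YQ^{1/2}\|\le1$. The formula then yields the following fact.

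**(F)** As a function of $Y$, $\Phi$ has gradient $-2YQ^2$, whose rows have norm at most $1$. Its Hessian has norm at most $8$ with respect to $\|\cdot\|_F$.

**Step 1: the rows are uniformly independent.** Since $m<d$, there is a unit vector $\nu$ with $W\nu=0$, and then $Q\nu=\nu$. For a unit $f\in\mathbb R^m$, consider
$$w_j(t)=\cos(tf_j)\,w_j+\sin(tf_j)\,\nu .$$
The first two derivatives of $\sqrt{q_j}$ are $O(\delta|f_j|)$ and $O(\delta f_j^2)$. By (F), freezing the $q_j$ changes $\ddot\Phi$ by $O(\delta)$.

With the $q_j$ frozen and $\bar w=\sum_jq_jf_jw_j$, we have
$$\dot M=\bar w\nu^\top+\nu\bar w^\top,\qquad \ddot M=2\sum_jq_jf_j^2(\nu\nu^\top-w_jw_j^\top).$$
Hence (10) gives
$$-\mathfrak e\le4\|\bar w\|^2-2\sum_jq_jf_j^2(1-\beta_j)+O(\delta).$$
Now $\beta_j\le w_j^\top Qw_j\le1/(1+q_j)$, so $\|\bar w\|\ge c$ for small $\rho$. As $f$ is arbitrary, $WW^\top\succeq cI$.

Let $w_j^*$ be the dual vector in the row space of $W$, defined by $Ww_j^*=e_j$. Then $\|w_j^*\|\le C$ and $Mw_j^*=q_jw_j$.

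**Step 2: the rows are nearly orthonormal.** The gradient of $\Phi$ in $w_j$ is $-q_j\big(2Q^2w_j+\delta\beta_j\nabla H(w_j)\big)$. With $\Pi_j=I-w_jw_j^\top$, the first condition in (10) reads
$$R_j:=Q^2w_j-\beta_jw_j=-\tfrac12\delta\beta_j\Pi_j\nabla H(w_j)+O(\mathfrak e). \tag{11}$$
Since $(Cd)^{-2}\le\beta_j\le1$, we get
$$\|(Q-\sqrt{\beta_j}I)w_j\|\le\|R_j\|/\sqrt{\beta_j}=O(\delta).$$
The identity $I-Q=MQ$ gives $w_j^{*\top}(I-Q)w_j=q_jw_j^\top Qw_j$. Thus $1-\sqrt{\beta_j}=q_j\sqrt{\beta_j}+O(\delta)$, that is,
$$\beta_j=\beta_0+O(\delta),\qquad\beta_0=(1+q_0)^{-2}.$$

By (8), the matrix with rows $\nabla H(w_a)$ has entries bounded by $CW_{ab}^2$. Its absolute row sums are at most $C$, and its absolute column sums are at most $C\|W\|^2$. Its norm is therefore at most $C\|W\|$. Projecting the rows subtracts $W$ multiplied by a bounded diagonal matrix. So (11) implies
$$\|W(Q^2-\beta_0I)\|\le C\delta\|W\|.$$
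A unit top eigenvector $f$ of $M$ satisfies $\|Wf\|\ge\|W\|/2$. Applying the last bound to $f$ gives $(1+\|M\|)^{-2}=\beta_0+O(\delta)$. Hence $\|M\|=q_0+O(\delta)$ and
$$\|W\|^2\le1+C\delta. \tag{12}$$

On the row space of $W$, the spectrum of $M$ now lies in $[c,C]$. On that space, $M^{-1}=\varphi(Q^2)$ for a $C$-Lipschitz function $\varphi$. Since $w_j^*=q_jM^{-1}w_j$, the spectral theorem gives $\|w_j^*-q_j\varphi(\beta_j)w_j\|\le C\|R_j\|$. Also $\Pi_jw_j^*=w_j^*-w_j$. Therefore
$$\|w_j^*-w_j\|\le C\delta\,\|\Pi_j\nabla H(w_j)\|+\mathfrak e . \tag{13}$$

**Step 3: rotations of the input space.** Let $Z$ have rows $Z_a=\frac{q_a\beta_a}{q_0\beta_0}\nabla H(w_a)$, and put $S=W^\top Z$. By (8),
$$Z_{ab}=(1+O(\rho^2))\,k_bW_{ab}^3 .$$
For a matrix $E$, write $N(E)=\sum_{a,b}k_bW_{ab}^2E_{ab}^2$.

Consider $W(t)=We^{tK}$, with $K$ antisymmetric and $\|K\|_F\le C$. The Gram matrix is constant along this curve, so $\Phi$ varies only through the numbers $\ell_a=\log q_a$. We have $\partial\Phi/\partial\ell_a=-q_a\beta_a$, and by (F) the Hessian in $\ell$ is $O(1)$. By (9), $\sum_a\dot\ell_a^2\le C\delta^2N(WK)$. Since $\ddot W=-WK^\top K$, it follows that
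$$\dot\Phi=-\delta q_0\beta_0\langle S,K\rangle,\qquad \ddot\Phi=-\delta q_0\beta_0\Big[(3+O(\rho^2))N(WK)-\langle S,K^\top K\rangle\Big].$$
Conditions (10) become
$$\|S-S^\top\|\le\mathfrak e,\qquad(3-C\rho^2)N(WK)\le\langle S,K^\top K\rangle+\mathfrak e. \tag{14}$$

We draw two consequences. First, take $K=f\nu^\top-\nu f^\top$ with $f\perp\nu$. Then $K^\top K=ff^\top+\|f\|^2\nu\nu^\top$ and $\nu^\top S=0$, so $f^\top Sf\ge-\mathfrak e$. Since $\|S\nu\|\le\mathfrak e$, the restriction $f\perp\nu$ can be dropped:
$$f^\top Sf\ge-\mathfrak e\qquad\text{whenever }\|f\|\le C. \tag{15}$$

Second, fix a row $i$ and a column $j\le r$. Decompose $w_i^*=\omega e_j+f$ with $f\perp e_j$, and put
$$J=\sum_{a\ne i}W_{aj}Z_{aj},\qquad\text{so that}\qquad S_{jj}=W_{ij}Z_{ij}+J.$$
From $Wf=e_i-\omega We_j$ we get $f^\top S=Z_i^\top-\omega e_j^\top S$. In particular, $f^\top Se_j=Z_{ij}-\omega S_{jj}$. By (14), $e_j^\top Sf=f^\top Se_j+O(\mathfrak e)$. Combining these gives the key identity
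$$f^\top Sf=Z_i^\top f+\omega^2J-\omega Z_{ij}(1-\omega W_{ij})+O(\mathfrak e). \tag{16}$$
Its right side involves only row $i$ and column $j$ of $Z$.

**Step 4: a row near a source equals that source.** Let $t_0>0$ be a small constant, independent of $\rho$. Call row $i$ *pure* if $t^2:=1-W_{ij}^2\le t_0^2$ for some $j\le r$.

For such a row, $\|\Pi_i\nabla H(w_i)\|\le Ct$ by (8). So (13) gives $\|w_i^*-w_i\|\le C\delta t+\mathfrak e$. Let $w'=w_i-W_{ij}e_j$, which has norm $t$. Then $f=w'+O(\delta t+\mathfrak e)$ and $\omega Z_{ij}\ge c$. Since $w_i^\top w_i^*=1$,
$$1-\omega W_{ij}=f^\top w'\ge t^2/2-\mathfrak e.$$
For $a\ne i$ we have $\omega W_{aj}=-w_a^\top f$, so by (12),
$$\sum_{a\ne i}W_{aj}^2\le Ct^2+\mathfrak e.$$
Thus $J$ and $|Z_i^\top f|$ are both at most $Ct^4+\mathfrak e$. Now (15) and (16) give $ct^2\le Ct^4+\mathfrak e$. If $t_0$ is small enough, every pure row therefore satisfies
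$$1-W_{ij}^2\le\mathfrak e,\qquad\sum_{a\ne i}W_{aj}^2\le\mathfrak e. \tag{17}$$

**Step 5: the other rows avoid the sources.** Among all non-pure rows $i$ and all $j\le r$, choose a pair maximizing $k_jW_{ij}^2$. Put $p=W_{ij}^2$, so that $p<1-t_0^2$. We show that $p\le\mathfrak e$.

We may assume that $p$ exceeds the bound in (17). Then $j$ is not the source of any pure row. By (17) and maximality,
$$W_{aj}^2\le p\ \text{ for all }a,\qquad k_bW_{ib}^2\le k_jp\ \text{ for all }b.$$
In particular, $\|Z_i\|\le Cp$ and $J\le Cp$. Define
$$X=\sum_{b\ne j}k_bW_{ib}^4+k_j\sum_{a\ne i}W_{aj}^4.$$
By (12),
$$0\le X\le2k_jp(1-p)+C\delta p. \tag{18}$$

We apply (14) with
$$K=w_i^*e_j^\top-e_jw_i^{*\top}=fe_j^\top-e_jf^\top .$$
Here $K^\top K=ff^\top+\|f\|^2e_je_j^\top$. By (13), $w_i^*=w_i+O(\delta)$. So (16) gives
$$\begin{aligned}\langle S,K^\top K\rangle&=Z_i^\top f+\|w_i^*\|^2J+Z_{ij}\big(\|w_i^*\|^2W_{ij}-\omega\big)+O(\mathfrak e)\\&=X+O(\rho^2p+\mathfrak e).\end{aligned}$$
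On the other hand, $WK=e_ie_j^\top-(We_j)w_i^{*\top}$. Keeping only row $i$ and column $j$ in the nonnegative sum $N$, we get
$$\begin{aligned}N(WK)&\ge k_jp(1-\omega W_{ij})^2+p\sum_{b\ne j}k_bW_{ib}^2f_b^2+\omega^2k_j\sum_{a\ne i}W_{aj}^4\\&=k_jp(1-p)^2+pX+O(\delta p).\end{aligned}$$
Therefore (14) implies
$$3k_jp(1-p)^2+(3p-1)X\le C\rho^2p+\mathfrak e. \tag{19}$$

The left side of (19) is affine in $X$. It equals $3k_jp(1-p)^2$ at $X=0$, and $k_jp(1-p)(1+3p)$ at $X=2k_jp(1-p)$. Both values are at least $k_jt_0^4p$. By (18) and (19),
$$k_jt_0^4p\le C\rho^2p+\mathfrak e.$$
For $\rho_0$ small enough, this forces $p\le\mathfrak e$.

**Conclusion.** By Steps 4 and 5, each row is within $\sqrt{\mathfrak e}$ of a signed source direction or of the Gaussian subspace. In both cases, $\|\Pi_j\nabla H(w_j)\|\le\sqrt{\mathfrak e}$. Since $(\Gamma-I)e_j=W(w_j-w_j^*)$, (13) gives $\|\Gamma-I\|\le\sqrt{\mathfrak e}$. This proves the first claim.

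A local minimum is $0$-stationary once the $v_j$ are rescaled, so its $W$ is $0$-separating. Suppose one row lies in the Gaussian subspace while some $e_b$, $b\le r$, is unused. Then $e_b$ is orthogonal to all rows. Tilting that row toward $e_b$ preserves orthonormality, and strictly lowers its value of $D$ by (8). By the equality case of (6), the loss decreases, which is a contradiction. Hence exactly $\min(m,r)$ rows are source directions. $\square$

### A.4. Proof of Proposition 3.4

By Theorem 3.3 with $m=1$ and by symmetry, $D$ attains its minimum $D_*$ on the sphere exactly at the vectors $\pm e_i$.

Write the output as a constant plus $2\varepsilon^{-1}Ah$, where $h$ is the hidden layer after $\alpha$-Dropout. Its mean over the masks is $AW\tilde x+A|W\tilde x|+a_0$ for a free vector $a_0$. Odd and even functions of $(x,\tilde x)$ are orthogonal. With $\mathsf t=\operatorname{Tr}(AW)$, the loss is therefore
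$$d-2\rho\mathsf t+\|AW\|_F^2+2\sum_jD(w_j)\|a_j\|^2+\mathbb E\big\|A|W\tilde x|+a_0\big\|^2.$$
Cauchy–Schwarz gives $\|AW\|_F^2\ge\mathsf t^2/d$ and $\sum_j\|a_j\|^2\ge\mathsf t^2/(2d)$. So the loss is at least
$$d-2\rho\mathsf t+(1+D_*)\mathsf t^2/d\ \ge\ d-\rho^2d/(1+D_*).$$
The rows $\pm e_i$, with $a_j=\rho w_j/(2+2D_*)$ and $a_0=0$, attain this value.

Conversely, equality forces $a_j=\rho w_j/(2+2D_*)$ and $D(w_j)=D_*$ for all $j$. It also forces $AW$ to be a multiple of $I$ and $A|W\tilde x|$ to be constant. Thus the rows are signed axes, each axis occurs twice, and its two occurrences have opposite signs. $\square$

### A.5. Proof of Theorem 3.5

Constants may now depend on $\rho$. It suffices to obtain failure probabilities $O(\zeta)$. Let
$$\Omega=\Big\{\theta:\ \tfrac12\le\|v_j\|\le2\text{ for all }j,\ \ \|A\|_F^2\le2(d+1)/\lambda\Big\}.$$
On the $\frac14$-neighborhood of $\Omega$, some polynomial $B\ge1$ in $d$ bounds the first three derivatives of $\mathcal L$. It also bounds the variance of a one-sample gradient, because $\mathbb E\|x\|^4\le Cd^2$. The gradient estimates are unbiased, since the sample loss is locally Lipschitz and almost surely differentiable. We may assume $\eta\le1/(100Bd)$.

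We first study (7) with the exact gradient, run for $2T$ steps.

**Descent.** With probability $1-O(d^4/T)$, we have $\|\varsigma\xi_t\|\le T^{-3/2}$ for all $t<2T$. Put $\Delta_t=\theta_{t+1}-\theta_t$. While $\theta_t\in\Omega$, smoothness gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\|\Delta_t\|^2}{2\eta}+\eta\|\varsigma\xi_t\|^2.$$
Let $\mathcal L_G=d-\rho^2m/(1+D_0)$. At initialization, (4) gives
$$\mathcal L(\theta_0)=\mathcal L_G-\frac{\rho^2}{(1+D_0)^2}\sum_j\big(D_0-D(w_j)\big)\le d. \tag{20}$$
Summing the descent inequality up to the first exit from $\Omega$ yields
$$\mathcal L(\theta_t)\le\mathcal L(\theta_0)+1/T,\qquad\sum_t\|\Delta_t\|^2\le2\eta(d+1)\le\tfrac1{10}. \tag{21}$$

No exit occurs. Indeed, $\mathcal L\ge\frac\lambda2\|A\|_F^2$ controls $A$. Also, $\nabla_{v_j}\mathcal L\perp v_j$, so $\|v_j\|^2$ changes in total by at most $\sum_t(\|\Delta_t\|^2+4\eta\|\varsigma\xi_t\|)\le\frac12$.

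**Escaping saddles.** We use the coupling idea of Jin et al. (2017). Choose $\tau$ inverse polynomial in $d/\zeta$, so that Theorem 3.3 gives accuracy $\zeta'=(\zeta/(Cd))^2$. Choose $T_0=O(\log T/(\eta\tau))$ with $(1+\eta\tau)^{T_0-1}\ge T^4/\eta$, and put $R=1/(4T_0)$. The lower bound on $T$ ensures $T_0\le T$.

Suppose $\theta_t\in\Omega$ and the smallest eigenvalue of $\mathsf H=\nabla^2\mathcal L(\theta_t)$ is $-\gamma<-\tau$, with unit eigenvector $f$. Fix all the noise except $f^\top\xi_t$. Suppose two values of this coordinate both keep the run within distance $R$ of $\theta_t$ for $T_0$ steps.

The difference $E_k$ between the two runs at time $t+1+k$ is parallel to $f$ for $k=0$, and satisfies
$$E_{k+1}=(I-\eta\mathsf H+P_k)E_k,\qquad\|P_k\|\le\eta BR\le R .$$
Since $\|I-\eta\mathsf H\|=1+\eta\gamma$, expanding the product gives, for $k<T_0$,
$$\|E_k-(1+\eta\gamma)^kE_0\|\le(1+\eta\gamma)^k(e^{kR}-1)\|E_0\|\le\tfrac12(1+\eta\gamma)^k\|E_0\|.$$
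As $\|E_{T_0-1}\|\le2R\le\frac12$, we get $\|E_0\|\le\eta T^{-4}$. The two values of $f^\top\xi_t$ thus differ by at most $T^{-2}$. So the conditional probability of staying in the ball is at most $T^{-2}$.

With probability at least $1-1/T$, the run therefore leaves the ball after every such time $t<T$. Each departure requires
$$\sum_{k<T_0}\|\Delta_{t+k}\|^2\ge R^2/T_0.$$
By (21), there are at most $16T_0^4$ such times. Also by (21), at most $4/(\eta\tau)^2$ times have $\|\nabla\mathcal L(\theta_t)\|>\tau$. Both counts are below $\zeta T$. If $\alpha\kappa_1<0$, the output is thus $\tau$-stationary, and hence $\zeta'$-separating, with probability $1-O(\zeta)$.

**A source is found.** With probability $1-O(\zeta)$, the initial entry $W_{11}$ has modulus at least $\zeta/\sqrt d$. Then (8), (20) and (21) give
$$\mathcal L(\theta_t)\le\mathcal L_G-c\zeta^4/d^2+1/T.$$
If every output row were within $\zeta'$ of the Gaussian subspace, (6) and (8) would give $\mathcal L(\theta_t)\ge\mathcal L_G-Cd\zeta'^4$. These two bounds are incompatible. This proves part 1 for exact gradients.

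**The case $\alpha=0$.** Here $D\equiv\lambda$, so (4) does not depend on the data distribution. It is invariant under the maps $(v_j,a_j)_j\mapsto(Ov_j,Oa_j)_j$ for orthogonal $O$. So are the laws of the initialization and of the noise. This proves part 2 for exact gradients.

**Sampled gradients.** Stop both the sampled and the exact chain when they leave $\Omega$. Given the current state and the batch, their next states are Gaussian with covariance $\eta^2\varsigma^2I$, and their means differ by $\eta(\hat g_t-\nabla\mathcal L)$. By convexity and the chain rule, the Kullback–Leibler divergence between the first $T$ steps is at most
$$\frac{TB}{2n_b\varsigma^2}\le\frac B{2T}.$$
The exact chain stays in $\Omega$ with probability $1-O(\zeta)$. Pinsker's inequality therefore transfers both parts to the sampled chain. $\square$

### A.6. Proof of Corollary 3.6

Put $a^2=\|\mu\|^2/(1+\|\mu\|^2)$. Given $y$, the vector $x$ has law $\mathcal N(yau_1,\,I-a^2u_1u_1^\top)$.

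Let $\alpha>0$. By Theorem 3.5, $\|WW^\top-I\|\to0$ and one row of $W$ equals $\pm u_1+o(1)$. Hence $W^\top Wu_1=u_1+o(1)$. The codes are sub-Gaussian and $n/m\to\infty$, so, in norm and in probability,
$$\frac1n\sum_iWx_ix_i^\top W^\top=I+o(1),\qquad\frac1n\sum_iy_iWx_i=aWu_1+o(1).$$
The ridge score with penalty $\gamma$ is therefore $x^\top\big(\frac a{1+\gamma}u_1+o(1)\big)$. Its error tends to $\mathbb P(yu_1^\top x<0)=\bar F(\|\mu\|)$.

Let $\alpha=0$. Up to total variation $1/d$, the row space of $W$ is a uniformly random $m$-dimensional subspace. The squared norm $\varpi$ of the projection of $u_1$ on this subspace therefore tends to $c$ in probability. The code is a two-class Gaussian mixture with a common covariance, and its Bayes error is
$$\bar F\Big(\sqrt{a^2\varpi/(1-a^2\varpi)}\Big).$$
Letting $\varpi\to c$ gives the stated limit. $\square$
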